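# Zero-Shot Conditioning without Score Mismatch: Polynomial-Time Set-Constrained Sampling for Data with Information Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pretrained discrete diffusion models are often reused to sample under constraints that were absent from training. Existing guarantees for this task have three gaps. Hard clamping is biased under the uniform rate, set constraints are handled by enumerating exponentially many assignments, and the score is assumed to be accurate under the conditional target. In this paper, we close all three gaps for data with information bottlenecks. Suppose that, outside a set of probability $\beta$, each block of a known order, tree or unambiguous parse shares at most $\log R$ nats with the rest of the sequence. We give a zero-shot sampler for coordinatewise constraints that runs in time polynomial in $R$, $1/\delta$ and the problem size. Averaged over constraints drawn from the data, its total variation error is at most $2\beta+4\eta+\delta$, where $\eta$ is the error of the *unconditional* model. The result holds for every forward process and covers every hidden Markov model, without a mixing assumption. When the parse is unknown, a second sampler attains the same accuracy in quasi-polynomial time, which covers every probabilistic context-free grammar. Finally, we show that a polynomial dependence on $R$ is necessary, and that enumeration is optimal for worst-case constraints even when $R=3$.

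## I. Introduction

Discrete diffusion models generate a sequence by reversing a process that gradually corrupts its tokens [2]–[4]. They have no fixed generation order, which makes them attractive for conditional tasks. A user may fix some tokens, as in infilling, or restrict each position to a set of candidates, as in rewriting. A *zero-shot* sampler serves such requests with the unconditional model and no further training.

Huang, Liang, Liang, Shroff and Lai [1] recently analyzed this problem. They showed that clamping the observed tokens gives the correct conditional score under the absorbing rate, but a mismatched score under the uniform rate. Their bound on the resulting bias does not decrease with more sampling steps. It grows with $1/\gamma$, where the compatibility parameter $\gamma$ is at most the probability of the prompt. For both rates, they also assume that the learned score is accurate under the conditional target. Training does not certify this, since a given pattern of clean and noisy positions can be exponentially rare in the forward process. This leads to our first question.

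***Question 1:** Can a discrete diffusion model with an arbitrary forward process be conditioned efficiently, with an error controlled by its unconditional training loss alone?*

For set constraints, [1] introduced Randomized Hard Clamping (RHC), which computes a probability for every feasible assignment and then clamps a sampled one. The number of assignments is exponential in the number of constrained positions. Under the uniform rate, the corresponding formula also sums over the whole state space. This leads to our second question.

***Question 2:** Can set constraints be sampled in time polynomial in the number of constrained positions?*

We answer both questions positively for data in which suitable blocks share little information with their surroundings. We also show that some such condition is needed.

### A. Our Contributions

**A Polynomial-Time Sampler without Mismatch Bias:** Our Splice-and-Resample sampler uses the pretrained model only to draw unconditional samples and to evaluate complete sequences. Theorem III.2 bounds its error by four times the unconditional error, plus twice the mass that violates the bottleneck condition, plus any chosen tolerance. These constants do not depend on the length, the vocabulary, the number of assignments or the probability of the constraint. The theorem covers hidden Markov models, graphical models of bounded treewidth, and nested data with a known syntax.

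**Extension to Unknown Parses:** Theorem IV.1 allows the bottlenecks to form an unknown bracketing that varies from one sequence to another. Its cost is quasi-polynomial. It applies to every probabilistic context-free grammar (PCFG), and the sampler is not given the grammar.

**Lower Bounds:** Our guarantees average over constraints drawn from the data, and our cost is polynomial in $R$. Propositions V.1 and V.2 show that neither feature can be removed.

### B. Related Works

**Zero-Shot Discrete Diffusion:** Clamping was used for infilling in [4], [5] and analyzed in [1]. Other approaches use split Gibbs sampling [8] or impose the constraint on each factorized denoising step [9]. The authors of [10] construct a uniform-rate model from a masked denoiser. We are not aware of an earlier polynomial-time guarantee for conditioning a uniform-rate model of a general hidden Markov source from its training loss. For unrestricted priors, posterior sampling with Gaussian diffusion is cryptographically hard [11].

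**Sequential Monte Carlo:** Recent analyses of particle methods [12], [13] assume a reference transition kernel and an approximate value function. Given exact next-token conditionals, they can be applied from left to right. A uniform-rate model does not supply these conditionals, and the training loss of an absorbing-rate model does not certify them. Our sampler merges populations as in divide-and-conquer sequential Monte Carlo [14]. The new ingredients are intermediate targets built from sampled contexts, and an analysis in which the model error is paid only once.

**Low-Rank Sequence Models:** Learning a hidden Markov model from samples is as hard as learning noisy parities [15]. It becomes tractable with conditional queries [16], [17], which is the kind of access that we have to construct. Evaluation on spliced sequences is also the basis of tensor-train cross approximation [18], [19], and [17] represents a prefix by its probabilities on sampled futures. We borrow this idea, but we do not fit a low-rank model. Our class of distributions is too large to be learned with polynomially many queries.

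**Sampling from Grammars:** For an explicitly given context-free grammar, a quasi-polynomial sampler was obtained in [20] and a polynomial approximation scheme in [21]. Our second sampler uses the depth reduction of [22], as [20] does, together with the nested importance weights of [23].

## II. Problem Setup

Let $q$ be the data distribution on $[S]^d$, where $S,d\ge2$. For $B\subseteq[d]$, we write a sequence as $x=(a,b)$, where $a=x_B$ and $b=x_{B^c}$. A distribution and its marginals are denoted by the same letter. The total mass of a nonnegative function $f$ is $|f|$. Running times count arithmetic operations and calls to the model.

### A. Pretrained Discrete Diffusion Models

Our samplers need only the following two operations.

**Definition 1 (Model Access).** A model is *$\eta$-accurate* if we can draw samples from a distribution $p$ and, for any $x$, draw a random number $L(x)\ge0$, such that
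$$
\mathrm{TV}(p,q)\le\eta,\qquad \sum_x\mathbb E L(x)\le1,\qquad \sum_x\mathbb E\,(q(x)-L(x))_+\le\eta .
$$

No accuracy is required at any particular sequence. We draw $L(x)$ independently for distinct $x$ and store each value after its first use. Thus, $L$ is a random table.

Consider a forward continuous-time Markov chain (CTMC) with the absorbing or uniform rate matrix $Q$, normalized so that each token jumps at rate at most one. Let $q_t$ be its marginals, $T$ the horizon and $t_0\ge0$ the early-stopping time. The learned reverse chain starts from $p_T$ and jumps from $z$ to $z'$ at rate $Q(z',z)\hat s_t(z',z)$. The score estimate $\hat s_t$ is constant in $t$ between grid points. Simulating this chain gives $p$. To obtain $L(x)$, run the *forward* chain from $z_{t_0}=x$ and return
$$
L(x)=p_T(z_T)\prod_{\text{jumps }t}\hat s_t(z_{t-},z_t)\cdot\exp\int_{t_0}^T\sum_{z'\ne z_t}\big[Q(z_t,z')-Q(z',z_t)\hat s_t(z',z_t)\big]\,dt. \tag{1}
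$$

Let $\varepsilon$ be the KL divergence from the true path law on $[t_0,T]$ to the learned path law. It equals $\mathrm{KL}(q_T\|p_T)$ plus the time integral of the unconditional score entropy loss [4], [6], [7].

**Lemma II.1.** *This model is $\eta$-accurate with $\eta=\sqrt{\varepsilon/2}+dt_0$.*

Each operation takes one score evaluation per grid interval and per jump. One may abort either simulation after $J_{\max}$ jumps, returning an arbitrary sample or $L=0$. This adds at most $\Pr(\mathrm{Poisson}(dT)>J_{\max})$ to $\eta$.

The proof, given in Appendix V, also applies to any discrete-time diffusion model with computable transition probabilities. In that case, $L$ is the ratio of the reverse and forward path probabilities, $t_0=0$, and $\varepsilon$ is the negative evidence lower bound minus the entropy of $q$.

### B. Zero-Shot Conditional Sampling under Set Constraints

Each position $i$ has a known channel $W_i(y_i|x_i)$ with finitely many outputs. We write $W(y_B|x_B)=\prod_{i\in B}W_i(y_i|x_i)$ and $q(x,y)=q(x)W(y|x)$. Given $y$, a sampler returns a sequence with law $\hat p(\cdot|y)$. Its error is
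$$
\mathrm{Err}=\sum_y q(y)\,\mathrm{TV}\big(\hat p(\cdot|y),\,q(\cdot|y)\big).
$$

To obtain the constraints of [1], partition the vocabulary at each position, for example into synonym classes, and let $y_i$ be the class $A_i$ containing $x_i$. Then $q(\cdot|y)$ is $q$ conditioned on $x\in\prod_iA_i$. Singleton classes give a fixed observation, and a single class gives a free position.

Our results hold for every choice of channels, so the positions and partitions may be adversarial. Only the requested classes follow the data. Their probability $q(y)$ is typically exponentially small.

### C. Distributions with Information Bottlenecks

We first specify how sequences are divided into blocks.

**Definition 2 (Scaffold).** A *scaffold* is a finite set of nodes. Each node $u$ has a nonempty scope $B_u\subseteq[d]$ and a nonempty set $\mathcal A_u\subseteq[S]^{B_u}$. One node, the root, has scope $[d]$. Nodes with $|B_u|=1$ are leaves. Every other node has rules $u\to(u',u'')$ with $B_u=B_{u'}\sqcup B_{u''}$, and $\mathcal A_u$ is the *disjoint* union of the sets $\mathcal A_{u'}\times\mathcal A_{u''}$ over its rules. The total number of rules is denoted by $M$.

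Every $x\in\mathcal A_{\rm root}$ has a unique parse $\tau(x)$. A fixed binary tree on the positions is a scaffold with $\mathcal A_u=[S]^{B_u}$ and $M=d-1$. The *chain* is the tree whose non-leaf scopes are the prefixes of length at least two. An unambiguous grammar in Chomsky normal form with $G$ rules gives a scaffold with $M\le Gd^3$. Its nodes are the pairs of an interval and a nonterminal that occur in parses of length $d$.

**Definition 3 (Narrow Distribution).** Let $R\ge1$. The distribution $q$ is *$(R,\beta)$-narrow along a scaffold* if there are a function $0\le q^\circ\le q$, supported on $\mathcal A_{\rm root}$ with $|q^\circ|\ge1-\beta$, and probability distributions $\mu_u,\nu_u$, such that
$$
q^\circ(x)\le R\,\mu_u(x_{B_u})\,\nu_u(x_{B_u^c})\qquad\text{for every non-leaf }u\in\tau(x). \tag{2}
$$
It is *$(R,\beta)$-narrow along hidden bracketings* if there are $0\le q^\circ\le q$ with $|q^\circ|\ge1-\beta$, and distributions $\mu_I,\nu_I$ for each interval $I$, such that every $x$ in the support of $q^\circ$ has some binary bracketing of $[d]$ whose intervals of length at least two satisfy (2).

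The quantity $\log R$ is a version of the smooth max-information [24]. For example, it suffices that with probability $1-\beta$, every block $B$ of the parse has information density $\log\frac{q(X)}{q(X_B)q(X_{B^c})}$ at most $\log R$. The samplers do not know $q^\circ$, $\mu$ or $\nu$.

**Proposition II.2.**

*(a) Suppose that $q$ is within total variation $\beta$ of a distribution whose prefix–suffix matrices have rank at most $R$, such as a hidden Markov model with $R$ states. Then $q$ is $(R,\beta)$-narrow along the chain.*

*(b) Any marginal of a Markov random field of treewidth $k$ with $S$-valued variables is $(S^{k+1},0)$-narrow along a tree obtained from its tree decomposition.*

*(c) The first $d$ tokens of a stationary ergodic source are $(e^{o(d)},o(1))$-narrow along the chain.*

*(d) Let $q$ be a PCFG in Chomsky normal form with $k$ nonterminals, conditioned on length $d$. For every $\beta\in(0,1)$, it is $(kd^2/\beta,\beta)$-narrow along hidden bracketings. If each of its derivations has the same bracketing as the parse of its string in a given scaffold, then it is $(k,0)$-narrow along that scaffold.*

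The proof is given in Appendix IV. Narrowness is much weaker than low rank. If $q'$ is $(R,0)$-narrow and $q\le Kq'$, then $q$ is $(KR,0)$-narrow, however complicated the ratio $q/q'$ is.

## III. Guarantees for Zero-Shot Sampling along a Known Scaffold

### A. Splice-and-Resample Sampler

The sampler keeps a short weighted list of assignments at every node. To decide which assignments to keep, one would like to know their marginal probabilities, but the model evaluates only complete sequences. We therefore splice each candidate into contexts cut from unconditional samples. Every context receives an equal share of the resampling budget.

**Algorithm 1: Splice-and-Resample**

*Input:* a constraint $y$, a scaffold, a number of contexts $n$ and a list size $N$.

1. At each leaf $u$ with scope $\{i\}$, set $w_u(a)=W_i(y_i|a)$ for $a\in\mathcal A_u$.
2. Visit the other nodes $u$ in increasing order of $|B_u|$. For every rule $u\to(u',u'')$, set $v_u(a',a'')=w_{u'}(a')w_{u''}(a'')$. If $u$ is not the root, do the following.
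   - Draw $n$ fresh samples from $p$. Let $b_1,\dots,b_n$ be their parts outside $B_u$.
   - For $a$ in the support of $v_u$, compute
   $$
   f(a)=\frac1n\sum_{j:Z_j>0}\frac{L(a,b_j)}{Z_j},\qquad\text{where}\quad Z_j=\sum_{a'}v_u(a')L(a',b_j).
   $$
   - Start from $w_u=0$ and make $N$ independent draws. Each draw selects $a$ with probability $v_u(a)f(a)$, and selects nothing with the remaining probability. Each selection of $a$ adds $1/(Nf(a))$ to $w_u(a)$.
3. Set $\hat Z(y)=\sum_xv_{\rm root}(x)L(x)$. Output $x$ with probability $v_{\rm root}(x)L(x)/\hat Z(y)$. If $\hat Z(y)=0$, output any $x$ with $W(y|x)>0$.

The output always satisfies the constraint, although the contexts usually do not. The next lemma shows that a few such contexts are nevertheless enough.

**Lemma III.1.** *Fix the table $L$, a block $B$ and $\sigma\in(0,1)$. Suppose that $0\le\rho\le\min\{L,p\}$ and $\rho(a,b)\le R\mu(a)\nu(b)$ for probability distributions $\mu,\nu$. Draw $n\ge4R/\sigma^3$ independent contexts $b_j$ from $p$. Call $a$ covered if*
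$$
\varphi(a)^2\ge\frac{\sigma^3\mu(a)}{4R},\qquad\text{where}\quad\varphi(a)=\frac1n\sum_{j=1}^n\sqrt{\frac{L(a,b_j)}{p(b_j)}}.
$$
*Then the expected $\rho$-mass of the pairs $(a,b)$ with $a$ not covered is at most $3\sigma$.*

The marginals $p(b_j)$ appear only in the analysis. Coverage can only improve when $L$ increases, so it is unaffected by spurious mass that the model places on other sequences. The proof is provided in Appendix V.

### B. Convergence Guarantee

The following theorem is our main result.

**Theorem III.2.** *Suppose that $q$ is $(R,\beta)$-narrow along a scaffold with $M$ rules and that the model is $\eta$-accurate. Given $\delta\in(0,1)$, set*
$$
\sigma=\frac{\delta}{7M},\qquad n=\Big\lceil\frac{4R}{\sigma^3}\Big\rceil,\qquad N=\Big\lceil\frac{4R^2}{\sigma^5}\Big\rceil .
$$
*Then, for every choice of channels, Algorithm 1 satisfies*
$$
\mathrm{Err}\le2\beta+4\eta+\delta,\qquad\sum_y\mathbb E\,|\hat Z(y)-q(y)|\le2\beta+4\eta+\delta .
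$$
*It uses at most $Mn$ samples and $Mn\max\{N,S\}^2$ evaluations of $L$, and runs in time $\mathrm{poly}(R,M,S,1/\delta)$.*

The parameter $R$ affects only the running time. In particular, the model need not be more accurate when the data have more memory or the constraints are more numerous. This holds even though the sampler may evaluate $L$ mostly on sequences that never occur in the data. The second inequality shows that the same run estimates the probability of the constraint. The proof is provided in Appendix I.

### C. Application to Absorbing and Uniform Rates

Combining Theorem III.2 with Lemma II.1 and Proposition II.2(a) gives the following result.

**Corollary III.3.** *Let $q$ be within total variation $\beta$ of a hidden Markov model with $R$ states. With either the **absorbing** or the **uniform** rate, Algorithm 1 on the chain makes $\mathrm{poly}(R,d,S,1/\delta)$ model calls and achieves*
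$$
\mathrm{Err}\le2\beta+\sqrt{8\varepsilon}+4dt_0+\delta
$$
*for every choice of channels, where $\varepsilon$ is the unconditional path divergence.*

Compared with the bounds of [1], there is no mismatch term, no compatibility parameter and no assumption on the score under a conditional law. The enumeration of assignments is also gone. For fixed observations, $\hat Z$ estimates the assignment probability without summing over $[S]^d$ or inverting the forward kernel.

In exchange, we assume narrow data and measure an average total variation error, whereas [1] bounds the KL divergence for a given constraint. The other parts of Proposition II.2 give polynomial time for bounded treewidth and for grammars with a known syntax, and time $e^{o(d)}$ for every stationary ergodic source.

## IV. Extension to Hidden Bracketings

In natural language, the blocks with little outside information are plausibly the phrases. Their positions vary between sentences, and they may be ambiguous. Algorithm 1 cannot be run over all intervals, since it would count a sequence once for each of its bracketings. The next theorem handles this case.

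**Theorem IV.1.** *Suppose that $q$ is $(R,\beta)$-narrow along hidden bracketings and that the model is $\eta$-accurate. There is a sampler that, given only $R$, $\delta\in(0,1)$, the channels, $y$ and the model, runs in time $(RSd/\delta)^{O(\log d)}$ and achieves*
$$
\mathrm{Err}\le\beta+4\eta+\delta .
$$
*In particular, for every PCFG as in Proposition II.2(d), error $4\eta+\delta$ is attainable in time $(kSd/\delta)^{O(\log d)}$.*

The sampler again uses sampled contexts and Lemma III.1. It mixes over all balanced ways of dividing a block and corrects for multiplicity with importance weights. Each of its $O(\log d)$ levels costs a polynomial factor. The construction and proof are given in Appendix II.

## V. Lower Bounds under Set Constraints

We state the lower bounds for the absorbing rate and allow arbitrary score queries. A *query* submits a partially masked sequence and receives the model's token distribution at every masked position. This is equivalent to one score evaluation [5].

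We first show that averaging over constraints is necessary.

**Proposition V.1.** *Let $m\ge2$, $S=2m$ and $A=[m]^d$. For every sampler making at most $\ell$ queries, there is a distribution $q$, of rank at most three across every cut, on which its total variation distance from $q(\cdot|x\in A)$ is at least $1-(\ell+1)m^{-(d-1)}$. This holds with exact scores.*

RHC solves this instance with $\sum_{j<d}m^j\le2m^{d-1}$ queries. Its enumeration is therefore optimal up to a constant factor for worst-case constraints, even on $(3,0)$-narrow data.

We next show that averaging alone is not sufficient.

**Proposition V.2.** *Let $S=4$, let $d$ be a multiple of four, and let $R=2^d$. Partition the vocabulary into two classes of size two. For every sampler making at most $R^{1/4}/8-1$ queries, there are a distribution that is $(R,0)$-narrow along the chain and an absorbing-rate model with $\varepsilon\le2^{1-d/2}$ on which $\mathrm{Err}\ge1/2$.*

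Thus, the dependence on $R$ in Theorem III.2 is optimal up to the degree of the polynomial. The construction follows the hidden-function idea of [11] and the random-codebook oracle of [25]. Both propositions are proved in Appendix III.

## VI. Conclusion

We have shown that, on narrow data, the unconditional training loss of a discrete diffusion model suffices for zero-shot sampling under coordinatewise constraints, whatever the forward process. The cost is polynomial along a known scaffold and quasi-polynomial along hidden bracketings. Our polynomials have large degree, and we make no claim of practical efficiency. The optimal exponent of $R$ remains open, as does a polynomial-time sampler for hidden bracketings.

## References

[1] R. Huang, Y. Liang, Y. Liang, N. Shroff, and L. Lai, "Score mismatch and set-constrained sampling in zero-shot conditional discrete diffusion," arXiv:2610.21061, 2026.

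[2] J. Austin, D. Johnson, J. Ho, D. Tarlow, and R. van den Berg, "Structured denoising diffusion models in discrete state-spaces," NeurIPS, 2021.

[3] A. Campbell et al., "A continuous time framework for discrete denoising models," NeurIPS, 2022.

[4] A. Lou, C. Meng, and S. Ermon, "Discrete diffusion modeling by estimating the ratios of the data distribution," ICML, 2024.

[5] J. Ou et al., "Your absorbing discrete diffusion secretly models the conditional distributions of clean data," ICLR, 2025.

[6] H. Chen and L. Ying, "Convergence analysis of discrete diffusion model: Exact implementation through uniformization," arXiv:2402.08095, 2024.

[7] Z. Zhang, Z. Chen, and Q. Gu, "Convergence of score-based discrete diffusion models: A discrete-time analysis," ICLR, 2025.

[8] W. Chu et al., "Split Gibbs discrete diffusion posterior sampling," 2025.

[9] M. Dang and S. Ermon, "Constrained decoding for diffusion language models via efficient inference over finite automata," arXiv:2607.07026, 2026.

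[10] S. Gourevitch et al., "Uniform diffusion models revisited: Leave-one-out denoiser and absorbing state reformulation," arXiv:2605.22765, 2026.

[11] S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun, "Diffusion posterior sampling is computationally intractable," ICML, 2024.

[12] N. Golowich et al., "Reject, resample, repeat: Understanding parallel reasoning in language model inference," arXiv:2603.07887, 2026.

[13] Y. Zhu and Y. Lu, "On the power of (approximate) reward models for inference-time scaling," arXiv:2602.01381, 2026.

[14] F. Lindsten et al., "Divide-and-conquer with sequential Monte Carlo," J. Comput. Graph. Statist., 2017.

[15] E. Mossel and S. Roch, "Learning nonsingular phylogenies and hidden Markov models," STOC, 2005.

[16] S. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang, "Learning hidden Markov models using conditional samples," COLT, 2023.

[17] A. Liu and A. Moitra, "Model stealing for any low-rank language model," arXiv:2411.07536, 2024.

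[18] I. Oseledets and E. Tyrtyshnikov, "TT-cross approximation for multidimensional arrays," Linear Algebra Appl., 2010.

[19] S. Dolgov, K. Anaya-Izquierdo, C. Fox, and R. Scheichl, "Approximation and sampling of multivariate probability distributions in the tensor train decomposition," arXiv:1810.01212, 2018.

[20] V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk, and S. Mahaney, "A quasi-polynomial-time algorithm for sampling words from a context-free language," Inform. and Comput., 1997.

[21] K. Meel and A. de Colnet, "#CFG and #DNNF admit FPRAS," arXiv:2406.18224, 2024.

[22] L. Valiant, S. Skyum, S. Berkowitz, and C. Rackoff, "Fast parallel computation of polynomials using few processors," SIAM J. Comput., 1983.

[23] A. Lew, M. Cusumano-Towner, and V. Mansinghka, "Recursive Monte Carlo and variational inference with auxiliary variables," UAI, 2022.

[24] M. Berta, M. Christandl, and R. Renner, "The quantum reverse Shannon theorem based on one-shot information theory," Comm. Math. Phys., 2011.

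[25] S. Chen and L. Wang, "Parallelism, critical windows, and separations among diffusion language models," arXiv:2609.20539, 2026.

[26] B. Awerbuch and R. Kleinberg, "Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches," STOC, 2004.

# Appendix

## Appendix I. Proof of Theorem III.2

We track only the mass shared by the data, the sampler and the table, namely
$$
r(x)=\min\{q^\circ(x),\,p(x),\,L(x)\}.
$$
Since $q-r\le(q-q^\circ)+(q-p)_++(q-L)_+$, we have
$$
\mathbb E\,(1-|r|)\le\beta+2\eta. \tag{3}
$$
Until the end of Step 3, we condition on $L$.

The lists $v_u,w_u$ are supported on $\mathcal A_u$ and depend on $y$ only through $y_{B_u}$. Lists with disjoint scopes are independent. Given $v_u$ and the contexts, the mean of $w_u(a)$ is $v_u(a)\mathbf 1\{f(a)>0\}$. By induction,
$$
\mathbb Ew_u(a)\le\mathbb Ev_u(a)\le W(y_{B_u}|a), \tag{4}
$$
where we set $v_u=w_u$ at the leaves and $w_u=v_u$ at the root. In particular, each of these means sums to at most one over $y_{B_u}$.

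Let $r_u(x)=r(x)\mathbf 1\{u\in\tau(x)\}$. Define the accumulated and local errors by
$$
e_u(b)=\sum_{y_{B_u}}\mathbb E\Big|\sum_a\big(w_u(a)-W(y_{B_u}|a)\big)r_u(a,b)\Big|,
$$
$$
\lambda_u(b)=\sum_{y_{B_u}}\mathbb E\Big|\sum_a\big(w_u(a)-v_u(a)\big)r_u(a,b)\Big|.
$$
Both vanish at the leaves, and $\lambda_u$ vanishes at the root. Let $D$ be the value of $e_u$ at the root, where $b$ is empty.

**Step 1: Local error.** Fix a node $u$ that is neither a leaf nor the root. Apply Lemma III.1 with $\rho=r_u$, which is allowed by (2). The contexts are independent of $v_u$, and their law does not depend on $y$. By (4), the uncovered $a$ therefore contribute at most $2\cdot3\sigma$ to $\sum_b\lambda_u(b)$.

For the covered $a$, let $\Gamma=\frac1n\sum_jZ_j/p(b_j)$. By (4),
$$
\sum_{y_{B_u}}\mathbb E\,\Gamma\le|L|.
$$
If $v_u(a)>0$, then $Z_j>0$ whenever $L(a,b_j)>0$. The Cauchy–Schwarz inequality then gives $\varphi(a)^2\le f(a)\Gamma$. Hence, if $a$ is also covered and $r_u(a,b)>0$, we have $f(a)>0$ and
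$$
\frac{r_u(a,b)}{f(a)}\le R\mu_u(a)\nu_u(b)\cdot\frac{4R\,\Gamma}{\sigma^3\mu_u(a)}=\frac{4R^2\,\Gamma\,\nu_u(b)}{\sigma^3}.
$$

Given $v_u$ and the contexts, the sum of $(w_u(a)-v_u(a))r_u(a,b)$ over covered $a$ thus has mean zero. Its variance is at most
$$
\frac1N\sum_{a}\frac{v_u(a)r_u(a,b)^2}{f(a)}\le\sigma^2\,\Gamma\,\nu_u(b)\sum_av_u(a)r_u(a,b),
$$
where the left sum is over covered $a$ with $v_u(a)r_u(a,b)>0$. Take square roots and apply the Cauchy–Schwarz inequality jointly over $b$, $y_{B_u}$ and the randomness. The covered $a$ contribute at most
$$
\sigma\Big(\sum_{y_{B_u}}\mathbb E\,\Gamma\Big)^{1/2}\Big(\sum_{y_{B_u},a,b}\mathbb Ev_u(a)\,r_u(a,b)\Big)^{1/2}\le\sigma\sqrt{|L|}.
$$
Therefore,
$$
\sum_b\lambda_u(b)\le\sigma\big(6+\sqrt{|L|}\big). \tag{5}
$$

**Step 2: Each local error is counted once.** Call $b$ *admissible* for $u$ if $u\in\tau(a,b)$ for some $a$. In that case, substituting any other element of $\mathcal A_u$ below $u$ gives a valid parse. Since parses are unique, we obtain two facts. First, $r_u(a,b)=r(a,b)$ for all $a\in\mathcal A_u$. Second, the rule directly above $u$ is determined by $(u,b)$. If $b$ is not admissible, then $e_u(b)=0$.

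Let $b$ be admissible for a non-leaf node $u$, and consider a rule $u\to(u',u'')$. On $\mathcal A_{u'}\times\mathcal A_{u''}$,
$$
v_u-W=(w_{u'}-W')\,w_{u''}+W'\,(w_{u''}-W''),
$$
where $W'$ and $W''$ are the channel factors of the two scopes. Multiply by $r(a',a'',b)$ and sum. In the first term, move the sum over $a''$ outside the absolute value. In the second, do the same with $a'$. Independence of the two lists and (4) give
$$
e_u(b)\le\lambda_u(b)+\sum_{u\to(u',u'')}\Big[\sum_{a''\in\mathcal A_{u''}}e_{u'}(a'',b)+\sum_{a'\in\mathcal A_{u'}}e_{u''}(a',b)\Big].
$$

Now sum over all non-leaf nodes $u$ and their admissible $b$. Each term in the brackets is the accumulated error of a non-root node at an admissible argument. By the second fact, no such term appears twice. All terms are finite, so they cancel against the left side. There are at most $M$ non-leaf nodes, and (5) yields
$$
D\le M\sigma\big(6+\sqrt{|L|}\big). \tag{6}
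$$

**Step 3: The output.** Write $v=v_{\rm root}$ and $\Delta=D+(|L|-|r|)+(1-|r|)$. We use the identity
$$
vL-Wq=v(L-r)+(v-W)r-W(q-r).
$$
Summing it over $x$ and applying (4) gives
$$
\sum_y\mathbb E|\hat Z(y)-q(y)|\le\Delta. \tag{7}
$$
Since $\mathbb Ev\le W$, we have $\sum_{x,y}|\mathbb Ev-W|\,r=\sum_y\big|\mathbb E\sum_x(v-W)r\big|\le D$. The same identity therefore gives
$$
\sum_{x,y}\big|\mathbb Ev(x)L(x)-q(x,y)\big|\le\Delta. \tag{8}
$$

Given the lists, $q(y)$ times the output law is at $\ell_1$ distance exactly $|\hat Z(y)-q(y)|$ from $vL$. This also holds when $\hat Z(y)=0$. By (7) and (8),
$$
\sum_yq(y)\,\|\hat p(\cdot|y)-q(\cdot|y)\|_1\le2\Delta,
$$
so the error given $L$ is at most $\Delta$.

Finally, average over $L$, using the convexity of total variation. From $\mathbb E|L|\le1$, (3) and (6), we obtain $\mathbb E\Delta\le7M\sigma+2(\beta+2\eta)$. This proves both inequalities.

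Every list $w_u$ below the root has at most $\max\{N,S\}$ entries. Each rule therefore creates at most $\max\{N,S\}^2$ candidates, and each candidate is evaluated at most $n$ times. This gives the stated cost. ∎

## Appendix II. Proof of Theorem IV.1

Replace $R$ by $\max\{R,S\}$. Then (2) also holds for a singleton $\{i\}$, with $\mu$ uniform and $\nu$ the marginal of $q$ on the other positions.

### A. Balanced Divisions

A *piece* is a set $I\setminus J$, where $I$ is an interval and $J$ is empty or a proper subinterval of $I$. There are fewer than $d^4$ pieces. A *division* of a piece $B$ is a partition into at most five pieces, each of size at most $|B|/2$. Thus, $B$ has at most $d^{20}$ divisions.

Given a bracketing $\tau$, including its singletons, we call $I\setminus J$ a *$\tau$-piece* if $I\in\tau$ and $J\in\tau\cup\{\emptyset\}$. We claim that every $\tau$-piece $B$ with $|B|\ge2$ has a division into $\tau$-pieces. Empty parts are omitted below.

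If $J=\emptyset$, take a minimal $C\in\tau$ with $C\subseteq I$ and $|C|>|I|/2$. Then $I\setminus C$ and the two children of $C$ form a division.

If $J\ne\emptyset$, take the minimal $C\in\tau$ with $J\subseteq C\subseteq I$ and $|C\setminus J|>|B|/2$. Let $C'$ be its child containing $J$, and let $C''$ be its other child. Both $I\setminus C$ and $C'\setminus J$ have size at most $|B|/2$. The remaining set $C''$ is a singleton or can be divided into at most three pieces by the first case. This proves the claim.

Every piece is a $\tau$-piece for some $\tau$, so every piece of size at least two has a division.

### B. Construction of the Sampler

A *weighted sampler* consists of two randomized procedures. $\mathrm{Eval}(a)$ returns a nonnegative number. $\mathrm{Draw}$ either fails or returns a pair $(a,g)$. They satisfy
$$
\Pr(\mathrm{Draw}\text{ returns }a\text{ and }g\in dz)=z\Pr(\mathrm{Eval}(a)\in dz). \tag{9}
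$$
In particular, Draw returns $a$ with probability $\mathbb E\,\mathrm{Eval}(a)$. We use three operations that preserve (9), in the spirit of [23]. All calls use fresh randomness, and $\phi$ denotes a nonnegative test function.

*Product.* Call the factors independently and multiply their numbers. Draw fails if any factor fails. Property (9) is immediate.

*Uniform mixture.* Eval averages the numbers $g_1,\dots,g_k$ returned by the components. Draw draws $a$ from a uniformly chosen component, evaluates the others at $a$, and returns the average $\bar g$. It fails if the chosen component fails. Property (9) follows from $\frac1k\sum_i\mathbb E[g_i\phi(\bar g)]=\mathbb E[\bar g\phi(\bar g)]$.

*Resampling toward a function $t\ge0$.* Draw obtains $K$ pairs $(a_k,h_k)$ from the underlying sampler and sets $\xi_k=t(a_k)/h_k$, with $\xi_k=0$ on failure. It selects $k$ with probability proportional to $\xi_k$ and returns $a_k$ with $g=Kt(a_k)/\sum_l\xi_l$. It fails if all $\xi_k$ vanish.

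$\mathrm{Eval}(a)$ first obtains $h$ from the underlying $\mathrm{Eval}(a)$ and returns zero if $h\,t(a)=0$. Otherwise, it sets $\xi_1=t(a)/h$, makes $K-1$ draws, and returns $g=Kt(a)/\sum_l\xi_l$. By symmetry and (9) for the underlying sampler, the mean of $\phi(g)$ on the event that Draw returns $a$ is
$$
K\,\mathbb E\Big[\mathbf 1\{h\,t(a)>0\}\,h\,\frac{\xi_1}{\sum_l\xi_l}\,\phi(g)\Big]=\mathbb E[g\,\phi(g)],
$$
where both expectations refer to $\mathrm{Eval}(a)$. This proves (9). When $h\,t(a)>0$, we also have
$$
\frac1g=\frac1{Kh}+\frac{\sum_{k\ge2}\xi_k}{Kt(a)},\qquad\mathbb E\,\xi_k\le|t|\quad(k\ge2). \tag{10}
$$

Given $y$, we define a weighted sampler $\mathcal G_B$ for each piece $B$.

- If $B=\{i\}$, it samples and evaluates the distribution proportional to $W_i(y_i|\cdot)$ exactly.
- If $|B|\ge2$, let $\mathcal H_B$ be the uniform mixture, over all divisions of $B$, of the products of the samplers of the parts.
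- If $2\le|B|<d$, draw $n$ contexts $b_j$ from $p$, once and for all. Then $\mathcal G_B$ is the uniform mixture over $j$ of $\mathcal H_B$ resampled toward $t_j(a)=W(y_B|a)L(a,b_j)$.
- The sampler $\mathcal G_{[d]}$ is $\mathcal H_{[d]}$ resampled toward $t(x)=W(y|x)L(x)$.

We output the Draw of $\mathcal G_{[d]}$, or any feasible sequence on failure. For a sufficiently large absolute constant $c$, the parameters are
$$
\sigma=\delta d^{-c},\quad R_1=\frac{R^2}{\sigma^8},\quad n=\Big\lceil\frac{4R_1}{\sigma^3}\Big\rceil,\quad\Lambda=\frac{5SR_1n^2}{\sigma^5},\quad K=\Big\lceil\frac{d^{20}\Lambda^5R_1^4}{\sigma^9}\Big\rceil .
$$
A call to $\mathcal G_B$ makes at most $5d^{20}nK$ calls on pieces of at most half the size. The running time is therefore $(RSd/\delta)^{O(\log d)}$.

### C. A Good Event

Draw $(X,Y)\sim q$ independently of $L$ and the contexts. With $r$ as in Appendix I, declare $X$ *regular* with probability $r(X)/q(X)$. By (3), it is irregular with probability at most $\beta+2\eta$. Write $q_U=q(X_U)$ and $\theta_U=q(X_U|Y_U)$.

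We repeatedly use the following form of Markov's inequality. If $Z\sim\pi$ and $\pi'\ge0$, then $\Pr(\pi'(Z)>\pi(Z)/\sigma)\le\sigma|\pi'|$. Consider these events.

1. For all $U,V$ that are unions of at most ten intervals, $q_Uq_V\le q_{U\cup V}q_{U\cap V}/\sigma$. The same holds with $Y$ in place of $X$.
2. We have $q^\circ(X)\ge\sigma q(X)$. For every interval $I$, $\mu_I(X_I)\le q_I/\sigma$ and $\nu_I(X_{I^c})\le q_{I^c}/\sigma$.
3. For every $i$, $\sum_aW_i(Y_i|a)\le Sq(Y_i)/\sigma$.
4. For every piece with $2\le|B|<d$, $\sum_j|t_j|/p(b_j)\le nq(Y_B)/\sigma$.
5. For every such piece with $q(X)\le R_1q_Bq_{B^c}$, some $j$ has $L(X_B,b_j)/p(b_j)\ge\sigma^3q_B/(4R_1)$.

For event 1, the function $q(x_U)q(x_V)/q(x_{U\cap V})$ is a probability distribution on $[S]^{U\cup V}$. For event 2, the $r$-mass of $\{q^\circ<\sigma q\}$ is at most $\sigma$. The left sides of events 3 and 4, summed over the observation, have mean at most $S$ and $n$, respectively. Event 5 follows from Lemma III.1 with parameter $R_1$, the marginals of $q$ as $\mu,\nu$, and $\rho$ equal to $r$ restricted to $\{q(x)\le R_1q(x_B)q(x_{B^c})\}$.

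A union bound shows that $X$ is regular and all five events hold, except with probability $\beta+2\eta+d^{O(1)}\sigma$. The exponent does not depend on $c$. Fix such an outcome, and let $\tau$ be a bracketing of $X$ from Definition 3.

By event 2, $q(X)\le(R/\sigma^3)q_Iq_{I^c}$ for each $I\in\tau$. For a $\tau$-piece $B=I\setminus J$ with $J\ne\emptyset$, event 1 then gives
$$
q(X)^2\le\frac{R^2}{\sigma^6}(q_Iq_{J^c})(q_{I^c}q_J)\le R_1\,q(X)\,q_Bq_{B^c}.
$$
Thus, every $\tau$-piece satisfies
$$
q(X)\le R_1q_Bq_{B^c}. \tag{11}
$$

If a $\tau$-piece $C$ lies in a union $U$ of at most ten intervals, event 1 gives $q_Uq_{C^c}\le q(X)q_{U\setminus C}/\sigma$. By (11), $q_U\le(R_1/\sigma)q_Cq_{U\setminus C}$. Apply this at most four times to a division of $B$ into $\tau$-pieces $B_i$. Event 1 also gives $\prod_iq(Y_{B_i})\le q(Y_B)/\sigma^4$. Since $\theta_U=q_UW(Y_U|X_U)/q(Y_U)$, we obtain
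$$
\theta_B\le\frac{R_1^4}{\sigma^8}\prod_i\theta_{B_i}. \tag{12}
$$

### D. Completion of the Proof

We show by induction that, for every $\tau$-piece $B\ne[d]$, the Eval of $\mathcal G_B$ at $X_B$ returns at least $\theta_B/\Lambda$, except with probability $(|B|-1)\sigma$. For a singleton, event 3 gives a value of at least $\sigma\theta_B/S$.

For $|B|\ge2$, choose a division into $\tau$-pieces. Except with probability $(|B|-2)\sigma$, the Eval of $\mathcal H_B$ returns $h\ge d^{-20}\Lambda^{-5}\prod_i\theta_{B_i}$. By (12) and the choice of $K$,
$$
Kh\ge\theta_B/\sigma. \tag{13}
$$
By (11), event 5 provides an index $j$. Together with event 4, it gives $|t_j|/t_j(X_B)\le4R_1n/(\sigma^4\theta_B)$. By (10) and Markov's inequality, except with a further probability $\sigma$, the $j$-th component returns a number $g$ with
$$
\frac1g\le\frac\sigma{\theta_B}+\frac{4R_1n}{\sigma^5\theta_B}\le\frac{5R_1n}{\sigma^5\theta_B}.
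$$
The mixture returns at least $g/n\ge\theta_B/\Lambda$, which completes the induction.

At the root, write $\theta=q(X|Y)$. The same argument gives (13), except with probability $d\sigma$. Let
$$
L(y)=\sum_xW(y|x)L(x),\qquad z=\frac{\theta\,|t|}{t(X)}=\frac{q(X)L(Y)}{L(X)q(Y)}.
$$
By (9), (10) and Jensen's inequality, the sampler outputs $X$ with probability $o(X)\ge(1-d\sigma)\,\theta/(\sigma+z)$. Consequently,
$$
\Big(1-\frac{o(X)}\theta\Big)_+\le(d+1)\sigma+\Big(1-\frac{L(X)}{q(X)}\Big)_++\Big(1-\frac{q(Y)}{L(Y)}\Big)_+ .
$$
The second term has mean at most $\eta$. The third has mean at most $\mathbb E\sum_x(L(x)-q(x))_+\le\eta$, because $\mathbb E|L|\le1$.

The error $\mathrm{Err}$ is at most the mean of the left side, which is bounded by one outside the good event. Hence, $\mathrm{Err}\le\beta+4\eta+d^{O(1)}\sigma\le\beta+4\eta+\delta$ for large $c$. The statement for PCFGs follows from Proposition II.2(d), with $\beta$ and the tolerance both equal to $\delta/2$. ∎

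## Appendix III. Proofs of the Lower Bounds

### A. Proof of Proposition V.1

Choose $a\in[m]^d$ and $b\in\{m+1,\dots,2m\}^d$ uniformly and independently, and let
$$
q(x)\propto1-\mathbf 1_A(x)+\prod_{i=1}^d\big(\mathbf 1\{x_i=a_i\}-\mathbf 1\{x_i=b_i\}\big).
$$
This function is nonnegative and is a sum of three product functions. On $A$, it equals $\mathbf 1\{x=a\}$, so the target is the point mass at $a$.

The last product sums to zero over any one coordinate. Thus, every proper marginal of $q$ equals that of $q_*\propto1-\mathbf 1_A$. A query with at least two masked positions therefore has the same answer under $q$ and $q_*$. With one masked position, the answers can differ only if every visible token lies in $\{a_i,b_i\}$. For a fixed query, this has probability $m^{-(d-1)}$.

Fix the sampler's randomness and run it on $q_*$. Its queries and output are independent of $(a,b)$. The run on $q$ differs with probability at most $\ell m^{-(d-1)}$, and the run on $q_*$ outputs $a$ with probability at most $m^{-d}$. Averaging gives a pair $(a,b)$ with the claimed error. ∎

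### B. Proof of Proposition V.2

Write a token as $(z_i,y_i)\in\{0,1\}^2$, and let its class be $y_i$. For a uniformly random function $\psi:\{0,1\}^d\to\{0,1\}^d$, let $q$ be uniform on the codewords $(\psi(y),y)$. Its support has size $R$, so it is $(R,0)$-narrow by Proposition II.2(a). The target given $y$ is a single codeword.

The model returns uniform distributions when fewer than $d/4$ tokens are visible, or when no codeword is consistent with them. Otherwise, it returns the exact conditionals. It starts from the fully masked state, with a schedule that masks every token by time $T$.

The order and times of unmasking have the same law in the true and learned processes. By the chain rule, $\varepsilon$ is the average of $\mathrm{KL}(q(x_B)\,\|\,\mathrm{Unif})$ over blocks $B$ of size $d/4$. The vector $y_B$ is uniform. Given $y_B$, the law of $z_B$ is the empirical distribution of $2^{3d/4}$ uniform draws from $2^{d/4}$ values. Its expected $\chi^2$ divergence from uniform is at most $2^{-d/2}$. Hence, $\varepsilon\le2^{1-d/2}$ with probability at least $1/2$ over $\psi$.

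Now fix $y$, the sampler's randomness and all values of $\psi$ except $\psi(y)$. Run the sampler on the model obtained by deleting the codeword $(\psi(y),y)$. Restoring that codeword can change an answer only if it agrees with all visible tokens of a query with at least $d/4$ of them. This has probability at most $2^{-d/4}$ per query.

A sampler with $\ell$ queries therefore succeeds with average probability at most $(\ell+1)2^{-d/4}\le1/8$. By Markov's inequality, $\mathrm{Err}\ge1/2$ with probability at least $3/4$ over $\psi$. Some $\psi$ satisfies both conclusions. ∎

## Appendix IV. Proof of Proposition II.2

We first show that a nonnegative matrix $\rho$ of rank at most $k$ and mass at most one satisfies
$$
\rho(a,b)\le k\,\mu(a)\nu(b) \tag{14}
$$
for some probability distributions $\mu,\nu$. We use a barycentric spanner [26]. Normalize the nonzero rows, and choose among them a basis of their span with maximal volume. By Cramer's rule, every normalized row is a combination of the basis rows with coefficients in $[-1,1]$. It is therefore at most $k\nu$, where $\nu$ is the average of the basis rows. Take $\mu$ to be any probability distribution that dominates the row sums.

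(a) Let $q'$ be the low-rank distribution. Set $q^\circ=\min\{q,q'\}$ and apply (14) to $q'$ at every prefix. For a hidden Markov model, the prefix and suffix are independent given the state at the cut, so the rank is at most $R$.

(b) By duplicating bags, make the tree decomposition rooted and binary, with each retained variable attached to its own leaf bag containing it. Remove branches without attached variables and suppress nodes with one child. At each remaining node, the variables attached below it are independent of the other attached variables given its bag. The corresponding matrix has rank at most $S^{k+1}$, and (14) applies.

(c) Let $H$ be the entropy rate. The Shannon–McMillan–Breiman theorem gives $-j^{-1}\log q(X_1,\dots,X_j)\to H$ almost surely. Hence, $\max_{j\le d}|\log q(X_1,\dots,X_j)+jH|=o(d)$ in probability. Applying this to the reversed source gives the same bound for suffixes. Thus, with probability $1-o(1)$, we have $q(X)\le e^{o(d)}q(X_{\le j})q(X_{>j})$ for all $j$. Let $q^\circ$ be $q$ restricted to this event.

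(d) Let $\rho_I(x)$ be the probability that the string is $x$ and that $I$ is a constituent of its derivation. This is a sum, over the $k$ nonterminals, of an inside probability times an outside probability, divided by the probability of length $d$. By (14), $\rho_I\le k\mu_I\nu_I$.

The probability that $I$ is a constituent and $\rho_I(X)<\beta q(X)/d^2$ is at most $\beta/d^2$. With probability at least $1-\beta$, every constituent therefore satisfies $q(X)\le(kd^2/\beta)\mu_I(X_I)\nu_I(X_{I^c})$. Let $q^\circ$ be $q$ restricted to the strings that have such a derivation.

For the last statement, $q(x)=\rho_I(x)$ whenever $I$ is the scope of a node in $\tau(x)$. Thus, (2) holds with $q^\circ=q$ and $R=k$. ∎

## Appendix V. Proof of Supporting Lemmas

### A. Proof of Lemma II.1

Let $\mathsf F(\cdot|x)$ be the law of the forward path started at $x$ at time $t_0$, and let $\mathsf P$ be the learned joint law of the output and the path. A forward path has density
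$$
\prod_{\text{jumps }t}Q(z_{t-},z_t)\cdot\exp\Big(-\int_{t_0}^T\sum_{z'\ne z_t}Q(z_t,z')\,dt\Big).
$$
The same path has learned density
$$
p_T(z_T)\prod_{\text{jumps }t}Q(z_{t-},z_t)\hat s_t(z_{t-},z_t)\cdot\exp\Big(-\int_{t_0}^T\sum_{z'\ne z_t}Q(z',z_t)\hat s_t(z',z_t)\,dt\Big).
$$
Their ratio is (1). It follows that $\sum_x\mathbb EL(x)\le1$ and
$$
\sum_x\mathbb E(q(x)-L(x))_+=\mathrm{TV}(q\mathsf F,\mathsf P)\le\mathrm{TV}(q,q_{t_0})+\sqrt{\varepsilon/2},
$$
by the triangle and Pinsker inequalities. The first term is at most $dt_0$, since each token jumps at rate at most one. Finally, $\mathrm{TV}(q,p)\le\mathrm{TV}(q\mathsf F,\mathsf P)$. ∎

### B. Proof of Lemma III.1

Let $\rho'(a,b)=\rho(a,b)\mathbf 1\{p(b)\ge\sigma\nu(b)\}$. Since $\rho\le p$, this removes mass at most $\sigma$. The assignments with $\rho'(a)<\sigma\mu(a)$ carry $\rho'$-mass at most $\sigma$.

Fix any other $a$ with $\rho'(a)>0$, and let $U_j=\sqrt{\rho'(a,b_j)/p(b_j)}$. Then
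$$
\mathbb EU_j^2=\rho'(a),\qquad U_j^2\le\frac{R\mu(a)}\sigma\le\frac{R\rho'(a)}{\sigma^2}.
$$
Since $\mathbb EU_j^2\le(\max U_j)\,\mathbb EU_j$, we obtain
$$
(\mathbb EU_j)^2\ge\frac{\sigma^2\rho'(a)}R\ge\frac{\sigma^3\mu(a)}R.
$$
By Chebyshev's inequality, $\frac1n\sum_jU_j<\frac12\mathbb EU_1$ with probability at most $4R/(n\sigma^2)\le\sigma$. Otherwise, $a$ is covered, because $L\ge\rho'$ implies $\varphi(a)\ge\frac1n\sum_jU_j$. The three losses sum to at most $3\sigma$. ∎
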